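\documentclass{amsart}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{hyperref}

\renewcommand{\d}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\score}{\nabla \log}
\newcommand{\F}[2]{\operatorname{F}\!\left(#1\,\|\,#2\right)}
\newcommand{\KL}[2]{\operatorname{KL}\!\left(#1\,\|\,#2\right)}
\newcommand{\angles}[2]{\left\langle #1, #2 \right\rangle}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{A one-particle proof of convergence for score-based deterministic sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ilin, Sushko and Hu showed that a sufficiently trained score-based particle sampler dissipates relative entropy at no less than a quarter of the rate of the exact gradient flow. We give a short proof that follows the path of one particle. Nonnegativity of relative entropy replaces the Fokker--Planck equation and integration by parts. The argument allows the network to depend on the particle being followed, so its error term is the training loss itself. For the law of the particles, this removes the hypothesis that the training loss approximates the population loss, and it improves the constant from $1/4$ to the sharp value $1/2$.
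\end{abstract}

\maketitle

\section{Introduction}

A density $\pi$ on $\R^d$ can be sampled without injecting noise by following the Wasserstein gradient flow (GF) of relative entropy \cite{JKO}:
\begin{equation}\label{eq:GF}\tag{GF ODE}
  \dot Y_t=\score\pi(Y_t)-\score f_t(Y_t),\qquad f_t=\operatorname{law}(Y_t).
\end{equation}
Score-Based Transport Modeling (SBTM) \cite{BV} replaces the unknown score $\score f_t$ by a neural network, trained on the same $n$ particles that it moves. The main theorem of Ilin, Sushko and Hu \cite[Theorem 3.7]{ISH} says that, with enough training, SBTM keeps the convergence rate of \eqref{eq:GF} up to a factor of four.

Their proof works on two levels. A partial differential equation for $f_t$ bounds the entropy dissipation in terms of the population loss. The training dynamics bound the empirical loss. A generalization hypothesis then connects the two losses. This leads us to ask: \textbf{Can the whole proof be carried out on the particles?} It can, because the training residual at a particle is exactly the amount by which that particle fails to solve \eqref{eq:GF}.

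{\bf Contributions.} We prove the theorem of \cite{ISH}, in a stronger form, as Theorem \ref{thm:main}. The proof rests on three one-line computations, \eqref{eq:touch}, \eqref{eq:dissipation} and \eqref{eq:loss}. It uses no evolution equation for $f_t$ and no integration by parts. For the law of the particles it also dispenses with the population loss and the generalization hypothesis, which \cite[Remark 3.8]{ISH} supports by an appeal to propagation of chaos. The resulting constant $1/2$ cannot be improved.

{\bf Related work.} The only earlier proof of the theorem that we know is that of \cite{ISH}. Related entropy estimates for learned velocity fields appear in \cite[Proposition 1]{BV}, \cite[Theorem 1]{DWLZ} and \cite{CZYZ}. They concern a density transported by a given field, and they measure the error at the population level. For Stein variational gradient descent, \cite{BBG} obtains finite-particle bounds from the joint entropy of all the particles.

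Our tools are not new. The formula for the derivative of entropy along a random path is the path-derivative identity of variational inference \cite{RWD}, which is related to Wasserstein gradient flows in \cite{YL}. We derive it by the standard supporting-hyperplane argument behind subdifferential chain rules; compare \cite[Chapter 10]{AGS}. The step involving the neural tangent kernel \cite{JGH} is the argument of \cite[Theorem 3.5]{ISH} in matrix form. What we add is the application of the path-derivative identity to the interacting particles themselves.

{\bf Organization.} Section \ref{sec:dynamics} describes the dynamics and the hypotheses. Section \ref{sec:convergence} contains the entire proof. Section \ref{sec:examples} tests the statement on two Gaussian examples, and Section \ref{sec:conclusion} discusses its scope.

\section{Deterministic sampling dynamics}\label{sec:dynamics}

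Relative entropy and relative Fisher information are
\[
  \KL{f}{\pi}=\E_f\log\frac f\pi,\qquad \F{f}{\pi}=\E_f\Big\|\score\frac f\pi\Big\|^2 .
\]
To match the rates in \cite{ISH}, we write the log-Sobolev inequality with constant $\alpha$ as $\KL{f}{\pi}\le\alpha\F{f}{\pi}$ for all densities $f$.

\subsection{Score-Based Transport Modeling}

Let $s_t=s^{\Theta_t}\colon\R^d\to\R^d$ be a network with weights $\Theta_t\in\R^N$, and let $\eta=\eta(t)\ge0$ be the learning rate. The particles $X_0^1,\dots,X_0^n$ are drawn independently from $f_0$, and for $0\le t\le T$,
\begin{equation}\label{eq:SBTM}\tag{SBTM}
  \dot X_t^i=\score\pi(X_t^i)-s_t(X_t^i),\qquad
  \dot\Theta_t=-\eta\,\nabla_\Theta L^n(s^{\Theta_t},f_t).
\end{equation}
This is the training rule of \cite[Theorem 3.5]{ISH}, whose hypotheses the main theorem there adopts. The training loss and the population loss are
\[
  L^n(s,f_t)=\frac1n\sum_{i=1}^n\|s(X_t^i)-\score f_t(X_t^i)\|^2,\qquad
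  L(s,f_t)=\E_{f_t}\|s-\score f_t\|^2 .
\]

Since $s_t$ depends on the random sample, $f_t$ can be understood in two ways. We treat both.
\begin{enumerate}
\item[(a)] \emph{Law of the particles.} Each $X_t^i$ has density $f_t$. This is the definition given in \cite[Remark 3.3 and Theorem 3.5]{ISH}. Hypotheses on random quantities are meant almost surely.
\item[(b)] \emph{Law of a fresh sample.} One training run is held fixed, and $f_t$ is the density of the solution of $\dot Y_t=\score\pi(Y_t)-s_t(Y_t)$ with $Y_0\sim f_0$. This density solves the Fokker--Planck equation used in the proofs of \cite{ISH}.
\end{enumerate}
The two agree when the weights are not random.

\subsection{Hypotheses}

Stack the residuals $s_t(X_t^i)-\score f_t(X_t^i)$ into a vector $r\in\R^{nd}$, and let $J$ be its Jacobian in $\Theta$, with the particles and $f_t$ held fixed. The neural tangent kernel is $H=JJ^\top$. Let
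\[
  D_t=\frac{\partial}{\partial\tau}\Big|_{\tau=t}L^n(s_t,f_\tau)
\]
be the rate of change of the loss when the network is frozen while the particles and their density move. The training hypothesis of \cite{ISH} is that, for some $\lambda=\lambda(t)>0$,
\begin{equation}\label{eq:training}
  H\succeq\lambda I,\qquad D_t\le\frac{\eta\lambda}{n}L^n(s_t,f_t).
\end{equation}
The second inequality is their condition $\eta\ge\frac n\lambda\,\partial_\tau|_{\tau=t}\log L^n(s_t,f_\tau)$, multiplied out so that it also makes sense at zero loss.

\begin{remark}[The kernel bound]\label{rem:kernel}
The proof in \cite{ISH} uses $\lambda$ as a lower bound on the least eigenvalue of $H$, as in \eqref{eq:training}. The statement there prints this as $\|Hv\|^2\ge\lambda\|v\|^2$, which means $H\succeq\sqrt\lambda\,I$. Our proof needs only $H\succeq\frac\lambda4I$, so it also covers the printed condition whenever $\lambda\le16$. For large $\lambda$ the printed condition does not imply the conclusion (Section \ref{sec:misprint}), so it has to be read as a misprint.
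\end{remark}

As in \cite{ISH}, we work with a given regular solution. Densities are positive, densities and networks are smooth, and paths are $C^1$. The quantities $\KL{f_t}{\pi}$, $\frac{\d}{\d t}\KL{f_t}{\pi}$ and $\F{f_t}{\pi}$ are finite and continuous in $t$, and time derivatives may be taken under the integral sign. We make just one such interchange, in $u\mapsto\E\,\phi(Y_u)$ at $u=t$, where $\phi=\log(f_t/\pi)$ is fixed and $Y$ is the path being followed. Dominated convergence justifies it, for instance, if $\nabla\phi$ grows polynomially and $\sup_u(\|Y_u\|+\|\dot Y_u\|)$ has finite moments.

\section{Convergence analysis}\label{sec:convergence}

\textbf{How much dissipation is lost when a path does not solve \eqref{eq:GF} exactly?} Theorem \ref{thm:path} answers this in terms of the mean squared defect of the path. For the particles of \eqref{eq:SBTM}, the squared defects average to the training loss, which does not increase. Theorem \ref{thm:main} follows.

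\subsection{Entropy dissipation}

\begin{theorem}[A path with small defect dissipates entropy]\label{thm:path}
Let $Y_t$ be any random path with density $f_t$, regular in the sense above, and let $e_t=\dot Y_t+\score\frac{f_t}{\pi}(Y_t)$ be its defect. Then for $0<t<T$,
\[
  -\frac{\d}{\d t}\KL{f_t}{\pi}\ \ge\ \frac34\F{f_t}{\pi}-\E\|e_t\|^2 .
\]
\end{theorem}

\begin{remark}
The velocity $\dot Y_t$ need not be a function of $(t,Y_t)$. It may depend on other particles, or on a network trained on $Y$ itself. This is the difference from \cite[Theorem 3.2]{ISH}, where the vector field is not random.
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:path}]
Fix $t$, and put $\phi=\log(f_t/\pi)$ and $g=\nabla\phi(Y_t)$, so that $\E\|g\|^2=\F{f_t}{\pi}$. For $u$ near $t$,
\begin{equation}\label{eq:touch}
  \KL{f_u}{\pi}-\E\,\phi(Y_u)=\KL{f_u}{f_t}\ge0,
\end{equation}
with equality at $u=t$. The left side thus has a minimum at $u=t$, and its derivative vanishes there. Since $\dot Y_t=e_t-g$ and $\angles{g}{e_t}\le\frac14\|g\|^2+\|e_t\|^2$, we get
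\begin{equation}\label{eq:dissipation}
  -\frac{\d}{\d t}\KL{f_t}{\pi}=-\E\langle g,\dot Y_t\rangle=\E\|g\|^2-\E\angles{g}{e_t}\ge\frac34\E\|g\|^2-\E\|e_t\|^2,
\end{equation}
as claimed.
\end{proof}

\subsection{Bounding the defect by the training loss}

In each of the cases (a) and (b), the next statement contains \cite[Theorem 3.7]{ISH}, which assumes both \eqref{eq:initial} and \eqref{eq:generalization} and concludes with $c=1/4$.

\begin{theorem}[Sufficient training gives exponential convergence]\label{thm:main}
Let a solution of \eqref{eq:SBTM} satisfy \eqref{eq:training} on $[0,T]$, and assume
\begin{equation}\label{eq:initial}
  L^n(s_0,f_0)\le\frac\varepsilon4,\qquad\varepsilon:=\inf_{0\le t\le T}\F{f_t}{\pi}.
\end{equation}
In case \textup{(a)}, put $c=1/2$. In case \textup{(b)}, put $c=1/4$ and assume also that
\begin{equation}\label{eq:generalization}
  |L^n(s_t,f_t)-L(s_t,f_t)|\le\frac\varepsilon4,\qquad 0\le t\le T.
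\end{equation}
Then, on $[0,T]$,
\[
  -\frac{\d}{\d t}\KL{f_t}{\pi}\ge c\F{f_t}{\pi}.
\]
Under the log-Sobolev inequality with constant $\alpha$, it follows that
\[
  \KL{f_t}{\pi}\le e^{-ct/\alpha}\KL{f_0}{\pi}.
\]
\end{theorem}

\begin{proof}
We have $L^n=\frac1n\|r\|^2$ and $\nabla_\Theta L^n=\frac2nJ^\top r$. By the chain rule and \eqref{eq:training},
\begin{equation}\label{eq:loss}
  \frac{\d}{\d t}L^n(s_t,f_t)=D_t-\frac{4\eta}{n^2}\angles{r}{Hr}\le D_t-\frac{\eta\lambda}{n}L^n(s_t,f_t)\le0.
\end{equation}
Hence $L^n(s_t,f_t)\le\varepsilon/4$ throughout. A path with velocity $\score\pi-s_t$ has defect $\score f_t-s_t$, evaluated along the path. In case (a), apply Theorem \ref{thm:path} to each $X^i$ and average over $i$:
\[
  -\frac{\d}{\d t}\KL{f_t}{\pi}\ge\frac34\F{f_t}{\pi}-\E L^n(s_t,f_t)\ge\frac12\F{f_t}{\pi}.
\]
In case (b), apply it to the fresh sample. Now $\E\|e_t\|^2=L(s_t,f_t)\le\varepsilon/2$ by \eqref{eq:generalization}, which leaves $\frac14\F{f_t}{\pi}$. Both bounds extend to $t=0$ and $t=T$ by continuity. With the log-Sobolev inequality, they show that $e^{ct/\alpha}\KL{f_t}{\pi}$ is non-increasing.
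\end{proof}

\section{Examples}\label{sec:examples}

The proof does not use this section. Its purpose is to show that $1/2$ is sharp and to justify Remark \ref{rem:kernel}.

Take $n=1$, a positive definite matrix $A$, a number $b>0$, and
\[
  \pi=\N(0,A^{-1}),\qquad f_0=\N(A^{-1}g_0,A^{-1}),\qquad s^\Theta(x)=-Ax+b\Theta .
\]
Write $a_t=b\Theta_t$. The velocity field is the constant $-a_t$, so \eqref{eq:SBTM} has the solution $f_t=\N(A^{-1}g_t,A^{-1})$, where
\begin{equation}\label{eq:gaussian}
  \dot g_t=-Aa_t,\qquad \dot a_t=-2\eta b^2(a_t-g_t).
\end{equation}
The weights are not random, so cases (a) and (b) coincide. We have $H=b^2I$ and
\[
  L^n=L=\|a_t-g_t\|^2,\quad D_t=2\angles{a_t-g_t}{Aa_t},\quad
  \F{f_t}{\pi}=\|g_t\|^2,\quad -\frac{\d}{\d t}\KL{f_t}{\pi}=\angles{g_t}{a_t}.
\]
In particular, \eqref{eq:generalization} always holds.

\subsection{Sharpness of the constant}

Let $d=1$, $A=b=\lambda=1$, $\eta=0$ and $0<T<1/2$. Start from $a_0=1$ and $g_0=2-T$. Then $a_t=1$ and $g_t=2-T-t>1$, so $D_t<0$ and \eqref{eq:training} holds. Also $L^n(s_0,f_0)=(1-T)^2=\varepsilon/4$. The ratio of the dissipation to the Fisher information is $1/g_t\le1/(2-2T)$. Letting $T\to0$ shows that no constant larger than $1/2$ works in case (a).

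\subsection{Normalization of the kernel bound}\label{sec:misprint}

Let $d=2$, $T=1$, $A=\operatorname{diag}(1,3)$, $a_0=(1,1)$ and $g_0=(\frac{19}{20},\frac{17}{20})$. Take $\lambda=b^4$, so that $\|Hv\|^2=\lambda\|v\|^2$, and take $\eta=b^{-3}$. The condition on the learning rate becomes $D_t\le bL^n$.

As $b\to\infty$, the coefficient $\eta b^2$ in the linear system \eqref{eq:gaussian} tends to zero. The solution therefore converges, uniformly on $[0,1]$, to $a_t=(1,1)$ and $g_t=(1-u,1-3u)$, where $u=t+\frac1{20}$. In this limit,
\[
  L^n=10u^2,\qquad \frac{D_t}{L^n}=\frac2u\le40,\qquad
  \|g_t\|^2=2-8u+10u^2\ge\frac25,\qquad \angles{g_t}{a_t}=2-4u.
\]
The initial loss tends to $1/40$, while $\varepsilon/4$ tends to $1/10$. For large $b$, then, the printed kernel bound, the condition on the learning rate, \eqref{eq:initial} and \eqref{eq:generalization} all hold. Yet $\angles{g_1}{a_1}\to-11/5$, so the relative entropy is increasing at $t=1$.

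\section{Conclusion}\label{sec:conclusion}

The convergence theorem of \cite{ISH} follows from nonnegativity of relative entropy along one path, together with monotonicity of the training loss. For the law of the particles it holds for every $n$, with the sharp constant $1/2$ and with no generalization hypothesis. Like the original, the result concerns continuous-time training on the explicit loss $L^n$ under \eqref{eq:training}. It does not address the implicit and denoising losses used in implementations, whose finite-sample gradients differ from that of $L^n$.

\end{document}
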